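# A One-Identity Convergence Proof for Gradient Projection in Unit-Modulus Least Squares

Claude

*Autonomous unpublished manuscript*

***Abstract*—Unit-modulus least squares (ULS) fits a linear model whose complex unknowns all have modulus one. Tranter, Sidiropoulos, Fu, and Swami analyzed gradient projection (GP) for ULS with a fixed step size $0<\alpha<1/L$, where $L$ is the squared spectral norm of the data matrix. They proved that the iterates approach the set of Karush-Kuhn-Tucker (KKT) points, and that a squared KKT residual reaches $\epsilon$ within $\mathcal O(1/\epsilon)$ iterations. We derive both statements, with the same constant, from one elementary identity. It splits the decrease of the cost into two nonnegative terms, one for each statement. The proof needs no surrogate function, no optimality condition for a subproblem, and no subsequence. For the same step sizes, we also give a short proof that the iterates converge to a single KKT point. This stronger fact is usually deduced from the Kurdyka-Łojasiewicz inequality; here the theorems of Sard and Bézout suffice.**

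***Index Terms*—Unit-modulus least squares, gradient projection, global convergence, iteration complexity, finite length.**

## I. Introduction

Unit-modulus least squares (ULS) models design problems in which only phases can be adjusted, such as phase-only beamforming and radar code design. Tranter *et al.* [1] proposed handling large instances by gradient projection (GP), which takes a gradient step and then normalizes every entry. Their main theorem [1, Theorem 1] applies to step sizes below the reciprocal of the gradient's Lipschitz constant $L$. It states that the whole sequence approaches the set of Karush-Kuhn-Tucker (KKT) points, and it bounds the iteration complexity.

The usual proofs regard the new iterate as the solution of an auxiliary optimization problem. They compare objective values in that problem, pass to a limit point, and translate optimality in the limit into the KKT equations. For ULS this detour can be avoided, because the moduli that GP discards during normalization already supply the multipliers.

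**Contributions:** Our first contribution is a proof of [1, Theorem 1] from a single identity. It occupies Appendices A and B and quotes no result from optimization theory. It allows any feasible starting point and any choice of phase for a zero entry. It also gives convergence to the KKT set at the boundary step size $\alpha=1/L$.

Our second contribution concerns a stronger reading of the theorem. The discussion in [1] speaks of convergence to a KKT *point*, whereas the proof there controls the distance to the KKT *set*. For $0<\alpha<1/L$, convergence to a point is known through the Kurdyka-Łojasiewicz (KL) inequality [2]. Appendices C and D prove it without that inequality, and give an explicit bound, exponential in the dimension, on the length of the path. This part is not needed for the theorem as formally stated in [1].

**Notation:** We identify $\mathbb C^N$ with $\mathbb R^{2N}$, with inner product $\langle\mathbf a,\mathbf b\rangle=\mathrm{Re}(\mathbf a^H\mathbf b)$ and norm $\|\cdot\|$. Gradients refer to this inner product. The symbols $^*$, $\circledast$ and $\mathbf 1$ stand for conjugation, the entrywise product and the all-ones vector, and $|\mathbf a|$ is the vector of entrywise moduli.

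## II. Problem Statement and Prior Art

### A. Problem Formulation

Given $\mathbf A\in\mathbb C^{M\times N}$ and $\mathbf y\in\mathbb C^M$, the ULS problem is

$$\min_{\mathbf w\in\mathcal W}\ f(\mathbf w)=\tfrac12\|\mathbf y-\mathbf A\mathbf w\|^2,\qquad \mathcal W=\{\mathbf w\in\mathbb C^N:\ |\mathbf w|=\mathbf 1\}. \tag{1}$$

Let $f^\star$ be its optimal value, let $L=\lambda_{\max}(\mathbf A^H\mathbf A)$, and note that $\nabla f(\mathbf w)=\mathbf A^H(\mathbf A\mathbf w-\mathbf y)$. The KKT set $\mathcal K$ consists of the points $\mathbf w\in\mathcal W$ such that

$$\nabla f(\mathbf w)+2\boldsymbol\lambda\circledast\mathbf w=\mathbf 0\quad\text{for some }\boldsymbol\lambda\in\mathbb R^N. \tag{2}$$

This is the complex form of the real-valued formulation in [1], where each multiplier is listed twice.

Starting from any $\mathbf w^{(0)}\in\mathcal W$, GP with step size $\alpha>0$ iterates

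$$\mathbf w^{(r+1)}=e^{j\angle\boldsymbol\zeta(\mathbf w^{(r)})},\qquad \boldsymbol\zeta(\mathbf w)=\mathbf w-\alpha\nabla f(\mathbf w), \tag{3}$$

where a zero entry may be given any phase. When discussing one step, we write $\mathbf w=\mathbf w^{(r)}$, $\mathbf w^+=\mathbf w^{(r+1)}$ and $\mathbf d=\mathbf w-\mathbf w^+$.

Progress is measured in [1] by $Q_r=\|\nabla f(\mathbf w)+2\boldsymbol\lambda^{(r+1)}\circledast\mathbf w^+\|^2$. The multiplier is specified by the equation $\nabla f(\mathbf w)+2\boldsymbol\lambda^{(r+1)}\circledast\mathbf w^+=\mathbf d/\alpha$ [1, eq. (23a)], whose unique solution we exhibit in Section III. Thus

$$Q_r=\|\mathbf d\|^2/\alpha^2. \tag{4}$$

### B. Prior Art: Majorization, Power Methods and Talwegs

Tranter *et al.* [1] use two separate arguments. For convergence, they follow the upper bound minimization framework of [3]: a chain of inequalities for a quadratic majorizer is passed to the limit along a subsequence, and the multiplier rule is applied to the limiting subproblem. For complexity, they combine the descent lemma with the optimality conditions of each projection.

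The shortest general treatment we know is that of Pauwels [4, Theorem 4], which covers every nonempty closed constraint set. It combines sufficient decrease, closedness of the graph of the proximal map, Fermat's rule and a subdifferential sum rule. For homogeneous quadratic objectives on $\mathcal W$, Boumal [5, Lemmas 7–9] builds on the generalized power method [6]. He uses convexity and a linear maximization subproblem to drive an $\ell_1$ gap to zero, shows separately that the zeros of the gap are fixed points, and passes to accumulation points.

The closest precedent for our calculation is the Mixing method of Wang, Chang and Kolter [7]. For cyclic coordinate updates on a product of spheres, they keep the normalizing factors in the update equation and compute the decrease of the cost exactly. We adapt that device to the simultaneous update (3). The residual in (6) below has a homogeneous counterpart in Liu, Yue and So [8, Proposition 3].

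Convergence to a single point follows from Attouch, Bolte and Svaiter [2, Theorem 5.3], and recent beamforming work takes the same route [9]. It rests on the KL inequality for semi-algebraic functions; see [10]. Our argument draws instead on D'Acunto and Kurdyka [11], [12]. They compare gradient trajectories with the *talweg*, the locus where the gradient is smallest on each level set, and bound its length by counting intersections with hyperplanes. This requires showing that the locus is a curve for a generic polynomial. Approximate talwegs, and the relation between the KL inequality and integrals like the one in Lemma 2, appear in Bolte *et al.* [13].

## III. Proposed Analysis

### A. Global Convergence and Iteration Complexity

Let $\boldsymbol\rho(\mathbf w)=|\boldsymbol\zeta(\mathbf w)|$, abbreviated to $\boldsymbol\rho$ within one step. A complex number is its modulus times its phase factor, so (3) gives $\boldsymbol\zeta(\mathbf w)=\boldsymbol\rho\circledast\mathbf w^+$, including at zero entries. Equivalently,

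$$\alpha\nabla f(\mathbf w)=\mathbf w-\boldsymbol\rho\circledast\mathbf w^+. \tag{5}$$

The multiplier in $Q_r$ is therefore $\boldsymbol\lambda^{(r+1)}=(\boldsymbol\rho-\mathbf 1)/(2\alpha)$. Inserting the same multiplier in (2) suggests the residual

$$\mathbf R(\mathbf w)=\alpha\nabla f(\mathbf w)+(\boldsymbol\rho(\mathbf w)-\mathbf 1)\circledast\mathbf w. \tag{6}$$

This function is continuous, and each of its zeros in $\mathcal W$ satisfies (2).

*Lemma 1:* For any $\alpha>0$, every GP step satisfies $\mathbf R(\mathbf w)=\boldsymbol\rho\circledast\mathbf d$ and

$$2\alpha\big(f(\mathbf w)-f(\mathbf w^+)\big)=\sum_{n=1}^N\rho_n|d_n|^2+\big(\|\mathbf d\|^2-\alpha\|\mathbf A\mathbf d\|^2\big). \tag{7}$$

Appendix A contains the calculation. The first term on the right of (7) controls $\mathbf R$, and the second controls $Q_r$ when $\alpha L<1$. They yield the two parts of the main theorem.

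*Theorem 1:* Let $\{\mathbf w^{(r)}\}$ be generated by (3) with $\alpha>0$ and $\mathbf w^{(0)}\in\mathcal W$.

a) (Global Convergence) If $\alpha L\le1$, then $\mathrm{dist}(\mathbf w^{(r)},\mathcal K)\to0$.

b) (Iteration Complexity) If $\alpha L<1$, then

$$\sum_{r=0}^\infty Q_r\le v:=\frac{2\big(f(\mathbf w^{(0)})-f^\star\big)}{\alpha(1-\alpha L)}. \tag{8}$$

In particular, for every $\epsilon>0$, the number $T$ of iterations until $Q_r\le\epsilon$ first holds is finite, and $(T-1)\epsilon\le v$.

The proof is given in Appendix B. Theorem 1 contains [1, Theorem 1], and $v$ equals the constant obtained there.

*Remark 1:* Like the earlier proofs, ours uses a telescoping sum and compactness. The saving lies in the rest of the argument. We never use the fact that $\mathbf w^+$ solves an optimization problem, so there is no limiting subproblem, closed-graph lemma, multiplier rule or normal cone to deal with. The price is generality: unlike the proof in [4], ours relies on the quadratic cost and the circular constraints.

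*Remark 2:* For arbitrary feasible starting points, the step size range in a) cannot be enlarged. Take $M=N=1$ and $A=1$, so that $L=1$. For $\alpha>1$ and $y=(\alpha-1)/\alpha$, we have $\zeta(w)=(\alpha-1)(1-w)$. Started at $e^{j\pi/3}$, GP alternates between $e^{j\pi/3}$ and $e^{-j\pi/3}$, while $\mathcal K=\{1,-1\}$.

### B. Convergence to a Single KKT Point

The set $\mathcal K$ may contain a continuum, so approaching it does not by itself imply having a limit. We therefore bound the length of the path. Define

$$h(\mathbf w)=\sum_{n=1}^N\Big(\mathrm{Im}\big(w_n^*[\nabla f(\mathbf w)]_n\big)\Big)^2,$$

a polynomial of degree at most four on $\mathbb R^{2N}$. For $\mathbf w\in\mathcal W$, multiplying the $n$-th entry by $w_n^*$ shows that

$$\sqrt{h(\mathbf w)}=\min_{\boldsymbol\nu\in\mathbb R^N}\|\nabla f(\mathbf w)+\boldsymbol\nu\circledast\mathbf w\|. \tag{9}$$

Thus $\sqrt h$ is the norm of the component of $\nabla f$ tangent to $\mathcal W$, and its zero set in $\mathcal W$ is $\mathcal K$. For $s$ in the interval $f(\mathcal W)$, let

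$$m(s)=\min\{\sqrt{h(\mathbf w)}:\ \mathbf w\in\mathcal W,\ f(\mathbf w)=s\}$$

be the least slope at level $s$. By compactness, $m$ is lower semicontinuous and hence measurable.

*Lemma 2:* For all $\mathbf A$ and $\mathbf y$, with the convention $1/0=\infty$,

$$\int_{f(\mathcal W)}\frac{ds}{m(s)}\le4N\cdot72^N. \tag{10}$$

The proof, in Appendix C, follows the talweg strategy of [11], [12] with one change. We leave $f$ unperturbed and minimize $\log h(\mathbf w)-\langle\mathbf u,\mathbf w\rangle$ on each level set. As with the linear perturbations familiar from Morse theory, one application of Sard's theorem then places the minimizers on a smooth curve, however degenerate $f$ is.

When $\alpha L<1$, each GP step uses up a part of the integral (10) that is at least a fixed multiple of its length. This gives the following result, proved in Appendix D.

*Proposition 1:* (Finite Length) Let $\alpha>0$, $\alpha L<1$ and $\kappa=1+\sqrt N+\alpha\|\mathbf A^H\mathbf y\|$. Every sequence generated by (3) from $\mathbf w^{(0)}\in\mathcal W$ satisfies

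$$\sum_{r=0}^\infty\|\mathbf w^{(r+1)}-\mathbf w^{(r)}\|\le\frac{8\kappa N\cdot72^N}{1-\alpha L}, \tag{11}$$

and converges to a single point of $\mathcal K$.

## IV. Conclusion

Writing the GP update in polar form gives an exact formula for the decrease of the ULS cost. For $0<\alpha<1/L$, its two terms prove the two parts of the theorem of Tranter *et al.* with the original constant. Together with a length estimate for one auxiliary curve, the same formula proves convergence to a single KKT point without the KL inequality.

## Appendix A: Proof of Lemma 1

Substituting (5) in (6) gives $\mathbf R(\mathbf w)=\boldsymbol\rho\circledast(\mathbf w-\mathbf w^+)=\boldsymbol\rho\circledast\mathbf d$.

Since $|w_n|=|w_n^+|=1$, we have $2\langle w_n,d_n\rangle=|d_n|^2=-2\langle w_n^+,d_n\rangle$. Expanding the square in $f(\mathbf w^+)=f(\mathbf w-\mathbf d)$ and using (5), we obtain

$$\begin{aligned}
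2\alpha\big(f(\mathbf w)-f(\mathbf w^+)\big)
&=2\langle\mathbf w-\boldsymbol\rho\circledast\mathbf w^+,\mathbf d\rangle-\alpha\|\mathbf A\mathbf d\|^2\\
&=\|\mathbf d\|^2+\sum_n\rho_n|d_n|^2-\alpha\|\mathbf A\mathbf d\|^2.\qquad\blacksquare
\end{aligned}$$

## Appendix B: Proof of Theorem 1

By (4), the second term on the right of (7) is at least $(1-\alpha L)\alpha^2Q_r$. Both terms are thus nonnegative when $\alpha L\le1$. The left side telescopes, so each term, summed over all steps, is at most $2\alpha(f(\mathbf w^{(0)})-f^\star)$.

*a)* The first term tends to zero, and $\boldsymbol\rho$ is bounded on $\mathcal W$. Hence $\mathbf R(\mathbf w^{(r)})=\boldsymbol\rho\circledast\mathbf d\to\mathbf 0$. Let $\mathcal U$ be any open set containing $\mathcal K$. The continuous function $\|\mathbf R\|$ has no zero on the compact set $\mathcal W\setminus\mathcal U$, so it is bounded away from zero there. Therefore all but finitely many iterates lie in $\mathcal U$.

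*b)* The bound on the sum of the second terms gives (8), so $T$ is finite. The first $T-1$ values of $Q_r$ exceed $\epsilon$, whence $(T-1)\epsilon\le v$. $\blacksquare$

## Appendix C: Proof of Lemma 2

Besides Lagrange's multiplier rule, we use three textbook facts.

- *Sard's theorem* [14, §§2–3]. For a $C^\infty$ map from a submanifold of Euclidean space to $\mathbb R^k$, almost every point of $\mathbb R^k$ is a regular value, meaning that the derivative is onto at each of its preimages. The preimage of a regular value is a smooth submanifold of codimension $k$, possibly empty.
- *Bézout's bound* [15, Sec. 11.5]. A system of $k$ real polynomial equations in $k$ unknowns, of degrees at most $D_1,\dots,D_k$, has at most $D_1\cdots D_k$ solutions with invertible Jacobian.
- *Change of variables.* If $\Gamma$ is a smooth curve, $\varphi:\Gamma\to\mathbb R$ is smooth and $\psi\ge0$ is continuous on $\Gamma$, then

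$$\int_\Gamma\psi\,|d\varphi|=\int_{\mathbb R}\ \sum_{p\in\Gamma:\ \varphi(p)=c}\psi(p)\,dc. \tag{12}$$

Formula (12) is ordinary substitution on each arc where $d\varphi\ne0$, since the critical values of $\varphi$ form a null set. Curves need not be connected or compact.

*The curve.* On the $(2N+1)$-dimensional manifold $(\mathcal W\setminus\mathcal K)\times\mathbb R\times\mathbb R^N$, define

$$\Phi(\mathbf w,\mu,\boldsymbol\nu)=\frac{\nabla h(\mathbf w)}{h(\mathbf w)}+\mu\nabla f(\mathbf w)+\boldsymbol\nu\circledast\mathbf w\ \in\mathbb R^{2N}.$$

Let $\mathbf u$ be a regular value of $\Phi$. Then $\Gamma=\Phi^{-1}(\mathbf u)$ is a smooth curve.

*Its length.* Let $x$ be one of the $2N$ real coordinates of $\mathbf w$, and let $c$ be a regular value of $x$ restricted to $\Gamma$. The points of $\Gamma$ with $x=c$ solve the polynomial system

$$|w_n|^2=1\ \ (n=1,\dots,N),\qquad h\cdot(\Phi-\mathbf u)=\mathbf 0,\qquad x=c$$

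in $3N+1$ real unknowns. It has $N$ equations of degree two, $2N$ of degree at most six, and one of degree one.

The Jacobian is invertible at these points. Indeed, $d\big(h\cdot(\Phi-\mathbf u)\big)=h\,d\Phi$ there, with $h>0$. The first two groups of equations therefore force a kernel vector to be tangent to $\Gamma$. The last equation then forces it to vanish, because $c$ is regular.

By Bézout's bound, there are at most $2^N6^{2N}=72^N$ such points. Since $|x|\le1$ and almost every $c$ is regular, (12) gives $\int_\Gamma|dx|\le2\cdot72^N$. Summing over the coordinates,

$$\int_\Gamma\|d\mathbf w\|\le4N\cdot72^N. \tag{13}$$

*The levels it meets.* The critical values of $f$ on $\mathcal W$ form the set $f(\mathcal K)$, which is null by Sard's theorem. Fix $s\in f(\mathcal W)\setminus f(\mathcal K)$. On the compact set $\{\mathbf w\in\mathcal W:f(\mathbf w)=s\}$ we have $h>0$, so by (9) the gradients of its $N+1$ constraints are linearly independent.

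Let $\mathbf p$ minimize $\log h(\mathbf w)-\langle\mathbf u,\mathbf w\rangle$ on this set. Lagrange's rule says precisely that $(\mathbf p,\mu,\boldsymbol\nu)\in\Gamma$ for some $\mu$ and $\boldsymbol\nu$. Since $|\langle\mathbf u,\mathbf w\rangle|\le\sqrt N\|\mathbf u\|$ on $\mathcal W$, comparing $\mathbf p$ with a minimizer of $h$ on the same set gives

$$\sqrt{h(\mathbf p)}\le e^{\sqrt N\|\mathbf u\|}\,m(s). \tag{14}$$

*Conclusion.* Along $\Gamma$, the vector $d\mathbf w$ is tangent to $\mathcal W$, so $|df|\le\sqrt h\,\|d\mathbf w\|$. Applying (14), then (12) with $\varphi=f$ and $\psi=h^{-1/2}$, and then (13), we get

$$e^{-\sqrt N\|\mathbf u\|}\int_{f(\mathcal W)}\frac{ds}{m(s)}\le\int_\Gamma\frac{|df|}{\sqrt h}\le\int_\Gamma\|d\mathbf w\|\le4N\cdot72^N.$$

Regular values are dense, so we may let $\mathbf u\to\mathbf 0$. $\blacksquare$

## Appendix D: Proof of Proposition 1

Write $\boldsymbol\zeta(\mathbf w)=\mathbf B\mathbf w+\alpha\mathbf A^H\mathbf y$, where $\mathbf B=\mathbf I-\alpha\mathbf A^H\mathbf A$ has spectral norm at most one. In particular, $\rho_n\le\kappa-1$ on $\mathcal W$.

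Consider a step with $\mathbf d\ne\mathbf 0$ and a level $s\in[f(\mathbf w^+),f(\mathbf w)]$. Move every $w_n$ to $w_n^+$ along a shortest arc of the unit circle. By continuity, this path contains a point $\mathbf z\in\mathcal W$ with $f(\mathbf z)=s$. Both $\|\mathbf z-\mathbf w\|$ and $\|\mathbf z-\mathbf w^+\|$ are at most $\|\mathbf d\|$. With $\boldsymbol\rho=\boldsymbol\rho(\mathbf w)$, the relation $\boldsymbol\zeta(\mathbf w)=\boldsymbol\rho\circledast\mathbf w^+$ gives

$$\alpha\nabla f(\mathbf z)+(\boldsymbol\rho-\mathbf 1)\circledast\mathbf z
=\boldsymbol\rho\circledast\mathbf z-\boldsymbol\zeta(\mathbf z)
=\boldsymbol\rho\circledast(\mathbf z-\mathbf w^+)-\mathbf B(\mathbf z-\mathbf w).$$

The right side has norm at most $\kappa\|\mathbf d\|$, so $\alpha\,m(s)\le\kappa\|\mathbf d\|$ by (9). Together with (7), this yields

$$\int_{f(\mathbf w^+)}^{f(\mathbf w)}\frac{ds}{m(s)}\ \ge\ \frac{\alpha\big(f(\mathbf w)-f(\mathbf w^+)\big)}{\kappa\|\mathbf d\|}\ \ge\ \frac{1-\alpha L}{2\kappa}\,\|\mathbf d\|.$$

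The cost is nonincreasing, so the intervals belonging to different steps have disjoint interiors. Summing over the steps and applying Lemma 2 proves (11). The iterates thus form a Cauchy sequence, and by Theorem 1a) their limit lies in the closed set $\mathcal K$. $\blacksquare$

## References

[1] J. Tranter, N. D. Sidiropoulos, X. Fu, and A. Swami, "Fast unit-modulus least squares with applications in beamforming," *IEEE Trans. Signal Process.*, vol. 65, no. 11, pp. 2875–2887, 2017.

[2] H. Attouch, J. Bolte, and B. F. Svaiter, "Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss-Seidel methods," *Math. Program.*, vol. 137, pp. 91–129, 2013.

[3] M. Razaviyayn, M. Hong, and Z.-Q. Luo, "A unified convergence analysis of block successive minimization methods for nonsmooth optimization," *SIAM J. Optim.*, vol. 23, no. 2, pp. 1126–1153, 2013.

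[4] E. Pauwels, "A note on stationarity in constrained optimization," arXiv:2402.09831, 2024.

[5] N. Boumal, "Nonconvex phase synchronization," arXiv:1601.06114, 2016.

[6] M. Journée, Y. Nesterov, P. Richtárik, and R. Sepulchre, "Generalized power method for sparse principal component analysis," *J. Mach. Learn. Res.*, vol. 11, pp. 517–553, 2010.

[7] P.-W. Wang, W.-C. Chang, and J. Z. Kolter, "The Mixing method: low-rank coordinate descent for semidefinite programming with diagonal constraints," arXiv:1706.00476, 2017.

[8] H. Liu, M.-C. Yue, and A. M.-C. So, "On the estimation performance and convergence rate of the generalized power method for phase synchronization," arXiv:1603.00211, 2016.

[9] B. Kilic, K. Turbic, and S. Stanczak, "Transmit beamformer design for beampattern synthesis in phased-array radar systems," arXiv:2608.21197, 2026.

[10] K. Kurdyka, "On gradients of functions definable in o-minimal structures," *Ann. Inst. Fourier*, vol. 48, no. 3, pp. 769–783, 1998.

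[11] D. D'Acunto and K. Kurdyka, "Bounds for gradient trajectories and geodesic diameter of real algebraic sets," *Bull. London Math. Soc.*, vol. 38, 2006.

[12] D. D'Acunto and K. Kurdyka, "Bounding the length of gradient trajectories," *Ann. Polon. Math.*, vol. 127, 2021.

[13] J. Bolte, A. Daniilidis, O. Ley, and L. Mazet, "Characterizations of Łojasiewicz inequalities and applications," arXiv:0802.0826, 2008.

[14] J. Milnor, *Topology from the Differentiable Viewpoint*. Charlottesville, VA: University Press of Virginia, 1965.

[15] J. Bochnak, M. Coste, and M.-F. Roy, *Real Algebraic Geometry*. Berlin: Springer, 1998.
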